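# Bursts that end with a plateau: a third mechanism of noise-induced bursting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tonically spiking slow-fast neuron model with a planar fast subsystem, timescale ratio $\epsilon$, and noise of intensity $\sigma$ in the fast variables. The linearized Poincaré map predicts that the resulting bursts end near the spiking orbit and that their length does not depend on $\epsilon$. We show that the nonlinear system has another way out. The trajectory can stop on the repelling equilibrium inside the cycle, drift with it to a place where the barrier is lower, and escape there.

We assume hyperbolicity and controllability conditions, and end a burst at a long pause or when the slow variable leaves a prescribed interval. We find the logarithmic asymptotics of the number of spikes in a burst as $\epsilon,\sigma\to0$, provided $\epsilon$ is not exponentially small in $\sigma^{-2}$. The exponent combines Freidlin–Wentzell barriers with the expansion rate at the repeller. The new mechanism prevails when $\sigma^2/\epsilon$ is below a critical value, which is positive exactly when the barriers satisfy an explicit inequality. We solve one example in closed form.

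## 1. Introduction

Weak noise can turn a periodically firing neuron into a bursting one. Hitczenko and Medvedev [12] studied this effect in square-wave bursting models, including
$$
dx_t=f(x_t,y_t)\,dt+\sigma p(x_t,y_t)\,dw_t,\qquad dy_t=\epsilon g(x_t,y_t)\,dt,\qquad x\in\mathbb R^2,\ y\in\mathbb R. \tag{1.1}
$$
For each frozen $y$ in an interval, the fast subsystem has a stable cycle $L(y)$ and a stable rest state. The family of cycles ends at $y=y_{bp}$. The slow drift along the cycles has a stable zero $y_c<y_{bp}$, so without noise the system spikes forever near $L(y_c)$. Rare transitions to the rest state cut this spike train into bursts.

Two scenarios are distinguished in [12]. A type I burst ends with a jump at $y\approx y_c$. In a type II burst, noise carries $y$ along the cycles to $y_{bp}$. The first scenario is attributed to noise in the fast equation, as in (1.1), and the second to noise in the slow equation. From the linearized Poincaré map, Hitczenko and Medvedev conclude that for small $\epsilon$ the statistics of the number $N$ of spikes in a burst of (1.1) do not depend on $\epsilon$. They point out that the linearization is not rigorously justified.

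In the present paper, we ask whether noise in the fast subsystem always produces type I bursts. One might expect so, because moving $y$ against its drift along the cycles takes an action of order $1/\epsilon$. However, a planar cycle encloses an equilibrium, and the slow drift at this equilibrium differs from the average drift over the cycle. A trajectory that stays near the equilibrium is carried away from $y_c$ by the deterministic vector field.

Suppose that the enclosed equilibrium $\zeta(y)$ is a hyperbolic repeller. Let $U(y)$ and $V(y)$ be the barriers separating $L(y)$ from $\zeta(y)$ and from the rest state. Under the assumptions of Section 2, if $\sigma^2/\epsilon\to\kappa\in[0,\infty]$ and $\sigma^2\ln(1/\epsilon)\to0$, we prove that
$$
\sigma^2\ln N\ \longrightarrow\ \min\Big\{V(y_c),\ \ U(y_c)+\inf_y\Big[\kappa\int_{y_c}^y\frac{\operatorname{div}_x f}{g}(\zeta(s),s)\,ds+V(y)\Big]\Big\} \tag{1.2}
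$$
in probability. Here $y$ ranges over the levels reached by the slow flow along $\zeta$, and $V$ is set to zero at the ends of the interval under consideration. The second expression is the cost of reaching the repeller, staying on it, and then escaping.

When this expression is the smaller one, we show that the burst ends with a plateau, during which spiking stops while $y$ moves a distance of order one. We call this *type III* bursting. When the first expression is smaller, our results confirm the prediction of [12] for the nonlinear system, on the logarithmic scale. In the example of Section 5, the exponent (1.2) changes by a factor of 25 between $\sigma^2\ll\epsilon$ and $\epsilon\ll\sigma^2$.

Random Poincaré maps were developed further in [2, 4, 13]. These papers concern the geometric tail of the number of oscillations and the spectrum of the map. For a fixed vector field, exit times are described by the Freidlin–Wentzell theory [10]. Large deviations of a slow variable driven by fast noise of fixed intensity are treated in [15], and exponentially small $\epsilon$ in [9]. Joint limits of small noise and timescale separation, for gradient fast dynamics, are studied in [1, 6]. The large deviation principle in [6] has speed $1/(\epsilon\sigma^2)$, at which all the costs in (1.2) are negligible.

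Two papers are closest to ours in spirit. Grafke and Vanden-Eijnden [11] showed, by formal and numerical arguments, that a bifurcating slow manifold can open a cheap channel between two stable equilibria. Börner et al. [5] showed numerically that the divergence term of the Onsager–Machlup action affects transition paths in multiscale systems. In our problem, the channel is a repelling branch separated from the attractor by a barrier, and the divergence enters the leading exponent of the exit time. To our knowledge, neither this mechanism nor (1.2) has been described before.

Our proof uses the Freidlin–Wentzell device of observing the process in small neighborhoods of its invariant sets. The fact that the trace of the linearization governs the probability of staying near a fixed repeller goes back to Kifer [14]. Related bounds near unstable slow manifolds are given in [3]. We need matching upper and lower bounds for a moving repeller, with degenerate noise and for any ratio $\sigma^2/\epsilon$, and we derive them directly.

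The paper is organized as follows. Section 2 describes the model and states the results. Section 3 contains the estimates for fast transitions and for the motion along the repeller. In Section 4, we construct a return map and solve the exit problem. Section 5 presents the example. A control-theoretic lemma is proved in the appendix.

## 2. The model

### 2.1. The deterministic model

The functions $f,g,p$ are smooth, and are bounded together with their first derivatives. We call $\dot x=f(x,y)$, with $y$ fixed, the *frozen system*. Fix an interval $I=[y_-,y_+]$ with $y_+<y_{bp}$, and assume the following for $y\in I$.

**(PO)** The frozen system has an exponentially stable cycle $L(y)=\{\phi(s,y):0\le s<\mathcal T(y)\}$, which depends smoothly on $y$.

**(EQ)** It has an exponentially stable equilibrium $\psi(y)$, which depends smoothly on $y$.

**(SS)** The averaged drift $G(y)=\mathcal T(y)^{-1}\int_0^{\mathcal T(y)}g(\phi(s,y),y)\,ds$ has a unique zero $y_c$ in $I$. This zero is interior, and $G'(y_c)<0$.

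These conditions are taken from [12], with exponential stability required in (EQ). We add a description of the closed disc $D(y)$ bounded by $L(y)$.

**(UE)** The disc $D(y)$ contains an equilibrium $\zeta(y)$ at which both eigenvalues of $A(y)=D_xf(\zeta(y),y)$ have positive real parts. All other orbits in $D(y)$ tend to $L(y)$. The function $\gamma(y)=g(\zeta(y),y)$ has only simple zeros, and does not vanish at $y_c$ or $y_\pm$.

Let $\Omega(y)$ be the basin of $L(y)$ together with the point $\zeta(y)$, and put $\lambda(y)=\operatorname{tr}A(y)>0$.

The solution of $\dot y=\gamma(y)$ issued from $y_c$ moves monotonically toward a point $y_*$, which is either a zero of $\gamma$ or an end of $I$. Let $J$ be the closed segment between $y_c$ and $y_*$, and set
$$
K(y)=\int_{y_c}^y\frac{\lambda(s)}{\gamma(s)}\,ds\in[0,\infty],\qquad y\in J.
$$

### 2.2. The randomly perturbed model

Equation (1.1) is understood in the Itô sense. The Wiener process may have any dimension, including one, as in [12]. By a *path* at level $y$ we mean a solution of
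$$
\dot\varphi=f(\varphi,y)+p(\varphi,y)u(t).
$$
Its *action* is $\frac12\int|u|^2dt$. Let $U(y)$ be the infimum of the actions of paths from $L(y)$ to $\zeta(y)$. Let $V(y)$ be the corresponding infimum for paths from $L(y)$ to the basin of $\psi(y)$. We make two further assumptions for $y\in I$.

**(ND)** At some point of $L(y)$, a column of $p$ is transverse to $L(y)$. At $\zeta(y)$, the matrix $(p,\,Ap)$ has rank two.

**(BA)** The barriers $U(y)$ and $V(y)$ are finite. For each $v<V(y)$, the points reachable from $L(y)$ with action at most $v$ lie in a compact subset of $\Omega(y)$.

Condition (BA) says that the cheapest way out of the basin leads to the rest state. Its second part holds if paths from $L(y)$ with bounded action remain bounded and every point of $\partial\Omega(y)$ can be steered into the basin of $\psi(y)$ with arbitrarily small action.

All limits are taken along a sequence such that
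$$
\epsilon,\sigma\to0,\qquad \hat\kappa:=\sigma^2/\epsilon\to\kappa\in[0,\infty],\qquad \sigma^2\ln(1/\epsilon)\to0. \tag{2.1}
$$
To delimit bursts, we choose $T=T(\epsilon,\sigma)$ with
$$
T\to\infty,\qquad(\epsilon+\sigma^2)T\to0. \tag{2.2}
$$
For example, $T=\ln(1/\epsilon)$ will do. Such a $T$ is long compared with a spike and short compared with the slow timescale.

Choose a positive continuous function $r_0(y)$ so small that the sections of
$$
\mathcal D=\{(x,y):y\in I,\ \operatorname{dist}(x,D(y))\le r_0(y)\}
$$
lie in $\Omega(y)$. Following [12], we count spikes with two disjoint compact cross-sections $\Sigma$ and $\tilde\Sigma$, each crossed transversally at an interior point by every cycle $L(y)$.

**Definition 2.1.** A *pause* is a stay of length $T$ outside $\mathcal D$. The burst ends at the first time $\tau$ at which a pause is completed or $y_t\in\{y_-,y_+\}$. The number of spikes $N$ is the number of successive passages $\Sigma\to\tilde\Sigma\to\Sigma$ completed by time $\tau$.

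Time spent inside the cycle is not a pause, because the cell has not gone to rest. The restriction to $I$ corresponds to the bounded range of $y$ in the exit problem of [12, Section 4.4]. The case $y_+=y_{bp}$ is treated in Corollary 2.4.

### 2.3. Type I and type III bursting

Put $\bar V=V$ in the interior of $I$ and $\bar V(y_\pm)=0$. With the convention $0\cdot\infty=0$, define
$$
H_\kappa(y_c)=V(y_c),\qquad H_\kappa(y)=U(y_c)+\kappa K(y)+\bar V(y)\quad(y\in J,\ y\ne y_c).
$$
By Lemma 3.1 below, $H_\kappa$ is positive and lower semicontinuous. Let $\Lambda=\Lambda(\kappa)$ be its minimum and $Y_\kappa$ the set of its minimizers.

**Theorem 2.2.** *Assume (PO), (EQ), (SS), (UE), (ND), (BA), (2.1), and (2.2). Let the trajectory start on $L(y_0)$ for a fixed $y_0\in(y_-,y_+)$. Then $\sigma^2\ln N$ and $\sigma^2\ln\tau$ converge to $\Lambda(\kappa)$ in probability, and*
$$
\lim\sigma^2\ln\mathbb EN=\lim\sigma^2\ln\mathbb E\tau=\Lambda(\kappa).
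$$

The two mechanisms are separated by the critical ratio
$$
\kappa_c=\sup_{y\in J\setminus\{y_c\}}\frac{\big(V(y_c)-U(y_c)-\bar V(y)\big)^+}{K(y)}.
$$
It is finite, because the numerator vanishes near $y_c$. It is positive if and only if
$$
U(y_c)+\min_J\bar V<V(y_c).
$$
For $\kappa>\kappa_c$ we have $Y_\kappa=\{y_c\}$, and for $\kappa<\kappa_c$ we have $y_c\notin Y_\kappa$.

**Theorem 2.3.** *Under the same assumptions, $\operatorname{dist}(y_\tau,Y_\kappa)\to0$ in probability. In particular, $y_\tau\to y_c$ if $\kappa>\kappa_c$.*

*Let $\kappa<\kappa_c$ and $\eta_0>0$. With probability tending to one, there are times $s_1<s_2\le\tau$ such that $|y_{s_1}-y_c|<\eta_0$ and*
$$
|x_t-\zeta(y_t)|<\eta_0\ \text{ on }[s_1,s_2],\qquad |y_t-y_c|>|y_\tau-y_c|-\eta_0\ \text{ on }[s_2,\tau].
$$
*If $0<\kappa<\kappa_c$, these times can be chosen so that also $|y_t-y_\tau|<\eta_0$ on $[s_2,\tau]$.*

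Thus, in a type III burst, one uninterrupted plateau carries the slow variable from $y_c$ to the level of escape. Every minimizer other than $y_c$ satisfies $\bar V(y)\le V(y_c)-U(y_c)$, so it stays a fixed distance away from $y_c$. Therefore, if $\kappa_c>0$, the level of escape jumps at $\kappa_c$, and the concave function $\Lambda$ has a corner there.

**Corollary 2.4.** *Suppose that the assumptions of Theorem 2.2 hold for every $y_+\in(y_c,y_{bp})$, with the same $r_0$, $\Sigma$, and $\tilde\Sigma$. Suppose also that:*

- *$\zeta$ and $\psi$ continue to $y_{bp}$ as hyperbolic equilibria, and $\gamma>0$ on $[y_c,y_{bp}]$;*
- *the set $\mathcal D$ over $[y_-,y_{bp})$ is bounded, and its closure misses the branch $\psi$;*
- *at level $y_{bp}$, every point can be steered into the basin of $\psi(y_{bp})$ with arbitrarily small action.*

*Then Theorem 2.2 holds with $y_+=y_{bp}$. In particular, $\Lambda(0)=\min\{U(y_c),V(y_c)\}$, while $\Lambda(\infty)=V(y_c)$.*

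## 3. The randomly perturbed fast subsystem

From now on, inequalities involving $\epsilon$ and $\sigma$ are asserted sufficiently far along the sequence (2.1). The positive constants $c$ and $C$ do not depend on $\epsilon$ or $\sigma$.

### 3.1. Transitions in bounded time

We use the following form of the Freidlin–Wentzell theorem. Suppose that the initial points of (1.1) converge to $(x,y)$. Then, on any fixed time interval, the solutions satisfy the large deviation principle in the uniform norm with speed $\sigma^{-2}$. The rate of a trajectory is finite only if it is a path from $x$ at the constant level $y$, and it then equals the least action of a control producing that path. This follows from [7, Theorems 5.6.7 and 5.6.12], which allow degenerate noise, by adjoining $\epsilon$ as a constant coordinate.

In particular, let $\varphi$ be the frozen orbit with the same initial point. For fixed $t,\rho>0$,
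$$
\mathbb P\Big(\sup_{s\le t}|x_s-\varphi_s|\ge\rho\Big)\le e^{-c/\sigma^2}, \tag{3.1}
$$
uniformly over compact sets of initial points.

The next lemma is proved in the appendix.

**Lemma 3.1.** *The functions $U$ and $V$ are positive and continuous on $I$. For each small $\eta_0>0$ there is $\beta>0$ such that, for every $\delta>0$ and all sufficiently small $r>0$, the following hold at all levels $y\in I$.*

*(a) A path from within $r$ of $L(y)$ to within $r$ of $\zeta(y)$ has action at least $U(y)-2\delta$.*

*(b) There is $t_1$, independent of $y$, such that a path which starts within $r$ of $L(y)$, and later stays at distance at least $r$ from $D(y)$ for a time $t_1$, has action at least $V(y)-2\delta$.*

*(c) A path that passes from distance at least $\eta_0$ to distance at most $r$ from $\zeta(y)$ has action at least $3\beta$.*

### 3.2. The motion along the repeller

Let $\mathcal Z=\{(x,y):y\in I,\ |x-\zeta(y)|\le r\}$, and let $\vartheta$ be the exit time from this tube.

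**Lemma 3.2.** *Let $0<\delta<\min_I\lambda$.*

*(a) There is $m>0$ such that, for small $r$ and all initial points in $\mathcal Z$,*
$$
\mathbb E\exp\int_0^\vartheta(\lambda(y_t)-\delta)\,dt\le\sigma^{-m}.
$$

*(b) Suppose that $\gamma>0$ on $[y_1,y_2]\subset I$. For each $r>0$ there is $r_1>0$ such that, if $y_0\in[y_1,y_2]$ and $|x_0-\zeta(y_0)|\le r_1$, the trajectory reaches the level $y_2$ inside $\mathcal Z$ with probability at least*
$$
\exp\Big\{-\frac\delta{\sigma^2}-\frac1\epsilon\Big(\delta+\int_{y_1}^{y_2}\frac\lambda\gamma\,dy\Big)\Big\}.
$$

*Proof.* By Fenichel's theorem [8], the deterministic system has a locally invariant $C^1$ curve $x=\zeta_\epsilon(y)=\zeta(y)+O(\epsilon)$ over $I$, with bounded derivative. Invariance means that $f=\epsilon\zeta_\epsilon'g$ on this curve. Hence, inside $\mathcal Z$, the variable $z=(x-\zeta_\epsilon(y))/\sigma$ satisfies
$$
dz=\big[A(y)z+O((\epsilon+r)|z|)\big]dt+p\,dw.
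$$

Let $a(y)$ be the value of $pp^T$ at $(\zeta(y),y)$, and define $B=B(y)$ by
$$
B^{-1}=\int_0^\infty e^{-tA}(a+\mu\,\mathrm{Id})e^{-tA^T}dt.
$$
By (ND), the integral is uniformly positive definite for small $\mu$ of either sign. It satisfies $AB^{-1}+B^{-1}A^T=a+\mu\,\mathrm{Id}$, and therefore
$$
BA+A^TB=BaB+\mu B^2,\qquad \operatorname{tr}(aB)=2\lambda-\mu\operatorname{tr}B.
$$
Put $q=z^TBz$ and $h=z^TBaBz$, so that $0\le h\le Cq$ and $|Bz|^2\ge cq$. By Itô's formula, the drift of $F(q_t)$ is
$$
\mathcal GF=F'(q)\big[2\lambda-\mu\operatorname{tr}B+h+\mu|Bz|^2+R_1\big]+2F''(q)\,[h+R_2], \tag{3.2}
$$
where $|R_i|\le C(\epsilon+r)(1+q)$ and $h+R_2\ge0$.

(a) Take $\mu>0$ with $\mu\operatorname{tr}B\le\delta$, and let $F=(1+q/m)^{-m/2}$. With $s=(1+q/m)^{-1}$, we have $F'/F=-s/2$ and $2F''/F\le(s/2)(1+2/m)$. Thus
$$
\frac{\mathcal GF}F\le-s\Big[\lambda-\frac\delta2+\frac\mu2|Bz|^2-\frac hm-C(\epsilon+r)(1+q)\Big].
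$$
Choose $m$ large and then $r$ small. The bracket is then at least $(\lambda-\delta)(1+q/m)$, so $\mathcal GF\le-(\lambda-\delta)F$. Consequently, $F(q_t)\exp\int_0^t(\lambda-\delta)$ is a supermartingale up to time $\vartheta$. Since $\sigma^m\le F\le1$ in $\mathcal Z$, part (a) follows.

(b) We may decrease $r$. Fix a small $\delta'>0$, take $\mu<0$ close to zero, and let $F=e^{-q/2}$. The terms containing $h$ cancel in (3.2). For small $r$ we obtain
$$
\mathcal GF\ge(-\lambda-\delta'/2+cq)F.
$$
Choose $\rho>0$ with $\rho^2\le\delta$ and $\{\sigma^2q\le\rho^2\}\subset\mathcal Z$, and put $\Phi=F-e^{-\rho^2/(2\sigma^2)}$. Where $cq\ge\lambda+\delta'$, the drift of $\Phi$ is nonnegative. Elsewhere $q$ is bounded, and $F=(1+o(1))\Phi$. Hence $\mathcal G\Phi\ge-(\lambda+\delta')\Phi$ throughout $\{\sigma^2q\le\rho^2\}$.

Stop the submartingale $\Phi(q_t)\exp\int_0^t(\lambda+\delta')$ when $\Phi=0$ or $y=y_2$. This stopping time is bounded, because $\dot y\ge\epsilon(\gamma-Cr)>0$. Since $\Phi\le1$,
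$$
\Phi(q_0)\le\mathbb P(y_2\text{ is reached first})\,\exp\Big\{\frac1\epsilon\int_{y_1}^{y_2}\frac{\lambda+\delta'}{\gamma-Cr}\,dy\Big\}.
$$
For small $\delta'$ and $r$, the integral is at most $\delta+\int_{y_1}^{y_2}\lambda/\gamma\,dy$. Finally, if $r_1$ is small, then $\sigma^2q_0\le\rho^2/2$, and so $\Phi(q_0)\ge e^{-\delta/\sigma^2}$. $\square$

## 4. The return map

### 4.1. Preliminary constructions

Replacing $y$ by $-y$ if necessary, we assume that $\gamma(y_c)>0$, so that $J=[y_c,y_*]$. Put $U_c=U(y_c)$ and $M=V(y_c)+1\ge\Lambda+1$. We choose the auxiliary parameters in the following order.

1. The number $\eta_0$ is small, and less than half the distance from $\zeta(y)$ to $L(y)$ for all $y\in I$. It determines $\beta$ through Lemma 3.1.
2. The number $\delta$ is less than $\min\{1,\beta,U_c/6,\tfrac12\min_I\lambda\}$.
3. The number $\eta\le\delta$ is such that $[y_c-4\eta,y_c+4\eta]$ lies in the interior of $I$, and on this interval $\gamma>0$ while $U$ and $V$ vary by at most $\delta$. If $y_*<y_+$, we also require that $y_*+2\eta<y_+$ and $\gamma<0$ on $(y_*,y_*+2\eta]$.
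4. The radius $r<\min\{\eta_0,\min_Ir_0\}$ is small enough for Lemmas 3.1 and 3.2(a). We also require that $g\le\gamma+\delta$ in $\mathcal Z$, and that $g$ has the sign of $\gamma$ in the parts of $\mathcal Z$ over $[y_c-2\eta,y_c-\eta]$ and $[y_*+\eta,y_*+2\eta]\cap I$.
5. The radius $r'<r$ is such that frozen orbits starting at distance $r$ from $\zeta(y)$ never come within $2r'$ of it.

Constants may depend on these parameters. Let $\mathcal Z'$ be the tube of radius $r'$ about $\zeta$, and set
$$
\mathcal L=\{(x,y):y\in I,\ \operatorname{dist}(x,L(y))\le r\},\qquad \mathcal C=\mathcal L\cap\{|y-y_c|<\eta+\epsilon\}.
$$

We observe the trajectory in $\mathcal L\cup\mathcal Z'$, using steps of two kinds.

- An *$L$-step* starts in $\mathcal L$. It consists of one *flight*, which ends at the first time $t\ge t_0$, measured from the start of the step, at which the trajectory is in $\mathcal L\cup\mathcal Z'$. The constant $t_0$ is chosen below.
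- A *$Z$-step* starts in $\mathcal Z'$. It consists of a *ride*, which lasts until $|x-\zeta(y)|=r$, followed by a *flight*, which lasts until the next visit to $\mathcal L\cup\mathcal Z'$.

A step in progress at time $\tau$ is interrupted and is not counted as completed. A flight is a *capture* if it ends in $\mathcal Z'$ after having been at distance at least $\eta_0$ from $\zeta$. Every $L$-step ending in $\mathcal Z'$ is a capture. A $Z$-step stays inside the discs $D(y)$, so it cannot contain a pause.

Frozen orbits starting in $\mathcal L$ converge to the cycle exponentially fast, with asymptotic phase. Along them, $|\int_0^tg\,ds-tG(y)|\le C_0$ for all $t$. Choose $t_0\ge1$ such that $t_0|G(y)|\ge C_0+2$ whenever $|y-y_c|\ge\eta$. We also require that by time $t_0$ these orbits have crossed $\Sigma,\tilde\Sigma,\Sigma$ transversally, and that at time $t_0$ they are within $r/2$ of the cycle.

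We call an $L$-step *regular* if the trajectory stays within a sufficiently small fixed distance of the frozen orbit on $[0,t_0]$. A completed regular step lasts $t_0$, ends in $\mathcal L$, and contains a spike. If it starts with $|y-y_c|\ge\eta$, it moves $y$ toward $y_c$ by an amount between $\epsilon$ and $C\epsilon$.

**Lemma 4.1.** *The following bounds hold uniformly in the initial point of the flight.*

*(i) An $L$-step is irregular with probability at most $e^{-c/\sigma^2}$. The flight of a $Z$-step ends in $\mathcal Z'$ with probability at most $e^{-c/\sigma^2}$.*

*(ii) For some constant $\ell$, a flight lasts for a time $\ell T$ with probability at most $e^{-M/\sigma^2}$.*

*(iii) An $L$-step from level $y$ ends in $\mathcal Z'$ with probability at most $e^{-(U(y)-3\delta)/\sigma^2}$. Any flight is a capture with probability at most $e^{-2\beta/\sigma^2}$.*

*(iv) An $L$-step from level $y$ contains a pause with probability at most $e^{-(V(y)-3\delta)/\sigma^2}$.*

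*Proof.* Part (i) follows from (3.1) and the choice of $r'$.

There is $t_2$ such that every frozen orbit from $\mathcal D\setminus\mathcal Z'$ is within $r/2$ of the cycle at time $t_2$. By (3.1), a trajectory starting in $\mathcal D$ avoids $\mathcal L\cup\mathcal Z'$ for a time $t_2$, without interruption, with probability at most $e^{-c/\sigma^2}$. Before $\tau$, every time interval of length $T$ contains a visit to $\mathcal D$. By the strong Markov property, a flight lasts longer than $t_0+j(T+t_2)$ with probability at most $e^{-jc/\sigma^2}$. This gives (ii).

Consider a flight that ends in $\mathcal Z'$. After its first $t_0$ time units it avoids $\mathcal L$, and hence lies inside the discs $D(y)$. By the preceding estimate, the probability that it also lasts longer than $t_0+jt_2$ is at most $e^{-jc/\sigma^2}$. This is negligible for a large fixed $j$. On the remaining bounded time interval, apply the large deviation upper bound to the closed sets of trajectories described in Lemma 3.1(a) and (c). This proves (iii). The bound is uniform by compactness and the continuity of $U$.

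An $L$-step that contains a pause lasts at least $T>t_0+t_1$ and is interrupted outside the discs. It avoids $\mathcal L$ after time $t_0$. It therefore stays at distance at least $r$ from $D(y_t)$ throughout $[t_0,t_0+t_1]$. Part (iv) now follows in the same way from Lemma 3.1(b). $\square$

Starting from $\mathcal L$, at most $C/\epsilon$ consecutive regular steps lead to $\mathcal C$, unless the burst ends first. By (2.1), $\epsilon^{-1}e^{-c/\sigma^2}\to0$. Hence, uniformly over initial points in $\mathcal L$,
$$
\mathbb P(\mathcal C\text{ is reached or the burst ends by time }C/\epsilon)\to1. \tag{4.1}
$$
For the initial condition of Theorem 2.2, regular steps cannot end the burst. In that case $\mathcal C$ is reached before $\tau$ with probability tending to one.

### 4.2. Two routes of escape

**Lemma 4.2.** *For every $\theta>0$ there is $C$ such that, for all initial points in $\mathcal D$,*
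$$
\mathbb P(\tau\le C/\epsilon)\ge e^{-(\Lambda+\theta)/\sigma^2}.
$$

*Proof.* We say that a move *costs* $v$ if, with probability at least $e^{-v/\sigma^2}$, it is accomplished or the burst ends meanwhile. By the strong Markov property, the costs of successive moves add. The following moves take bounded time:

- from $\mathcal D$ to $\mathcal L$, at cost $\delta$;
- from $(x,y)\in\mathcal L$ to within any prescribed distance of $\zeta(y)$, at cost $U(y)+\delta$;
- from $(x,y)\in\mathcal L$ to within any prescribed distance of $\psi(y)$, at cost $V(y)+\delta$.

For the first move, follow the frozen orbit, after a small push if $x=\zeta(y)$. For the other two, follow the frozen orbit until it passes close to the initial point of a nearly optimal path, and then use the control of that path, continued by zero if the target is $\psi(y)$. The large deviation lower bound gives each estimate in a neighborhood of the initial point. Compactness and the continuity of $U$ and $V$ make it uniform.

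Once close to $\psi$, the trajectory completes a pause or reaches an end of $I$ with probability at least $1-CTe^{-c/\sigma^2}\to1$. This follows by repeated use of (3.1).

The first route goes to $\mathcal L$, then to $\mathcal C$ by (4.1), and then to $\psi$. It costs $V(y_c)+O(\delta)$. This suffices if $\kappa=\infty$.

For $\kappa<\infty$, fix $y'\in J\setminus\{y_c\}$ with $\gamma(y')>0$, and take $\delta<(y'-y_c)/2$. The second route goes to $\mathcal L$, to $\mathcal C$, and then to a small neighborhood of $\zeta$. It next follows $\zeta$ to the level $y'$, by Lemma 3.2(b) with $[y_1,y_2]=[y_c-2\eta,y']$. If $y'=y_+$, the burst has ended. Otherwise the route continues to $\mathcal L$ and then to $\psi$. The total cost is
$$
U_c+\hat\kappa K(y')+\bar V(y')+O(\delta)=H_\kappa(y')+O(\delta).
$$

Both routes take time $O(1/\epsilon)$. The only point of $J$ that we may have omitted is a zero $y_*$ of $\gamma$. At that point either $H_\kappa=\infty$, or $\kappa=0$ and $H_\kappa$ is continuous. Hence the infimum of the costs is $\Lambda$. $\square$

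Until the burst ends, the trajectory visits $\mathcal D$ in every time interval of length $T$. Iterating Lemma 4.2, we get $\mathbb E\tau\le(C/\epsilon+T)e^{(\Lambda+\theta)/\sigma^2}$.

Each spike and each completed step either lasts at least $t_0$ or requires a displacement of fixed size. Since the coefficients are bounded, the successive completion times $s_i$ of either kind satisfy $\mathbb P(s_{i+1}-s_i\ge c\mid\mathcal F_{s_i})\ge1/2$. Here $s_{i+1}=\infty$ if there is no further completion. Moreover,
$$
\sum_i\mathbf 1_{\{s_i\le\tau\}}\min\{s_{i+1}-s_i,c\}\le\tau+c.
$$
Taking expectations bounds the mean number of completions by $C(\mathbb E\tau+1)$. By (2.1), we conclude that
$$
\mathbb E\tau+\mathbb EN+\mathbb E(\text{number of steps before }\tau)\le e^{(\Lambda+o(1))/\sigma^2}. \tag{4.2}
$$

### 4.3. A Lyapunov function for the return map

We now show that no other route is cheaper. Assume that the trajectory starts in $\mathcal C$. Put
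$$
I'=[\,y_c-2\eta,\ \min\{y_*+2\eta,\,y_+\}\,].
$$
An end of $I'$ other than $y_+$ will be called *artificial*. Let $\tau'$ be the first time at which the burst ends, $y_t$ reaches $\partial I'$, or a flight has lasted $\ell T$. From now on, steps are interrupted at $\tau'$. Let $\nu$ be the number of completed steps, and let $(x_n,y_n)$ be the state after $n\le\nu$ steps.

On $I'$, define
$$
K_\delta(y)=\int_{y_c+\eta}^{\max\{y,\,y_c+\eta\}}\frac{\lambda-\delta}{\gamma^++\delta}\,ds,\qquad
W(y)=\hat\kappa K_\delta(y)+\Big(\hat\kappa+\frac M\eta\Big)\operatorname{dist}\big(y,[y_c-\eta,\,y_*+\eta]\big).
$$
The integrand is bounded below by a constant $k_0\in(0,1]$ that does not depend on $\delta$.

By the choice of $r$, during a ride $\frac d{dt}W(y_t)\le\sigma^2(\lambda(y_t)-\delta)$ for almost every $t$. Lemma 3.2(a) therefore gives, for a complete or interrupted ride,
$$
\mathbb E\,e^{\Delta W/\sigma^2}\le\sigma^{-m}. \tag{4.3}
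$$
During a flight, by (2.2),
$$
|\Delta y|+\hat\kappa|\Delta y|+|\Delta W|\le C(\epsilon+\sigma^2)T=o(1). \tag{4.4}
$$

To obtain information about the shape of the trajectory, we introduce a penalty $\Pi_n\ge0$. It is set to zero whenever $(x_n,y_n)\in\mathcal C$. Otherwise, it changes only after a step whose flight begins above the level $y_c+3\eta$. Such a step adds $\beta$ if the flight is a capture. If it is an $L$-step, it also adds
$$
(\Delta y)^++\tfrac12k_0\hat\kappa|\Delta y|.
$$

Let $\chi$ equal $0$ for $y\le y_c+\eta$, equal $1$ for $y\ge y_c+2\eta$, and be linear in between. With $U_\delta=U_c-6\delta>0$, put
$$
S_n=W(y_n)+\Pi_n+\begin{cases}U_\delta\,\chi(y_n),&(x_n,y_n)\in\mathcal L,\\ U_\delta+\delta,&(x_n,y_n)\in\mathcal Z'.\end{cases}
$$

**Lemma 4.3.** *We have $\sup_n\mathbb E\big[e^{S_n/\sigma^2};\,n\le\nu\big]\le e^{o(1)/\sigma^2}$.*

*Proof.* We estimate the conditional expectation of $e^{\Delta S/\sigma^2}$ on the event that the next step is completed. For an $L$-step from level $y$ there are four cases.

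1. *The step is regular.* If it starts outside $\mathcal C$, then $W$ decreases by at least $k_0\hat\kappa\epsilon=k_0\sigma^2$, and $\chi$ does not increase. Above $y_c+3\eta$, the decrease of $W$ is at least $k_0\hat\kappa|\Delta y|$, so the penalty cancels at most half of it. Thus $e^{\Delta S/\sigma^2}\le e^{-k_0/2}$. If the step starts in $\mathcal C$, then $\Delta S\le o(1)$.
2. *The step is irregular and ends in $\mathcal L$.* Then $\Delta S\le o(1)$ by (4.4), and the probability is at most $e^{-c/\sigma^2}$.
3. *The step ends in $\mathcal Z'$, and $y\le y_c+3\eta$.* Then $\Delta S\le U_c-5\delta+o(1)$, and the probability is at most $e^{-(U_c-4\delta)/\sigma^2}$.
4. *The step ends in $\mathcal Z'$, and $y>y_c+3\eta$.* Then $\Delta S\le\delta+\beta+o(1)$, and the probability is at most $e^{-2\beta/\sigma^2}$.

The contributions of the last three cases tend to zero.

For a $Z$-step, condition on the end of the ride and set aside the change of $W$ during the ride. If the flight ends in $\mathcal L$, the remaining increment of $S$ is at most $-\delta+o(1)$. If it ends in $\mathcal Z'$ without a capture, the increment is $o(1)$ and the probability is at most $e^{-c/\sigma^2}$. If it is a capture, the increment is at most $\beta+o(1)$ and the probability is at most $e^{-2\beta/\sigma^2}$. By (4.3), the whole expectation is at most $\sigma^{-m}e^{-c/\sigma^2}\to0$.

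Thus, outside $\mathcal C$, the conditional expectation is at most a constant $\omega<1$. In $\mathcal C$ it is at most $e^{o(1)/\sigma^2}$, and there $S_n=o(1)$. The expectations $a_n$ in the statement therefore satisfy $a_0\le e^{o(1)/\sigma^2}$ and $a_{n+1}\le\omega a_n+e^{o(1)/\sigma^2}$, uniformly in $n$. $\square$

### 4.4. The exit problem

Let $\mathcal B$ be the event that $\tau'$ is caused by a flight of length $\ell T$. By Lemma 4.1(ii),
$$
\mathbb P(\nu=n,\ \mathcal B)\le e^{-M/\sigma^2}. \tag{4.5}
$$
On $I'$, define
$$
H^\delta(y)=W(y)+U_\delta\,\chi(y)+V(y)\mathbf 1_{\{y\notin\partial I'\}}.
$$
We claim that, for every $n$,
$$
\mathbb E\Big[\exp\frac{H^\delta(y_{\tau'})+\Pi_\nu}{\sigma^2};\ \nu=n,\ \mathcal B^c\Big]\le e^{4\delta/\sigma^2}. \tag{4.6}
$$
If the last step is interrupted by a pause, the numerator is at most $S_n+V(y_n)+o(1)$, and Lemma 4.1(iv) applies. If it is interrupted at $\partial I'$, the numerator is at most $S_n+o(1)$ plus the change of $W$ during the ride, if there is one, and (4.3) applies. In both cases, Lemma 4.3 gives (4.6).

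We need one more lemma before proving the theorems.

**Lemma 4.4.** *There is $b>0$, depending on $\eta_0$, with the following property. For every $\theta>0$ and all sufficiently small $\delta$, eventually along the sequence (2.1), $H^\delta\ge\Lambda-\theta$ on $I'$. Moreover, $H^\delta\ge\Lambda+b$ at the artificial ends and wherever $\operatorname{dist}(y,Y_\kappa)\ge\eta_0$.*

*Proof (Lemma 4.4).* At an artificial end, $W\ge M\ge\Lambda+1$. At every other point, the last term of $H^\delta$ equals $\bar V$. Take such points $y_j\to y$, together with $\delta_j\to0$ and $\hat\kappa_j\to\kappa$. Then $y\in J$, and we claim that
$$
\liminf H^{\delta_j}(y_j)\ge H_\kappa(y).
$$
For $y=y_c$, this follows from the continuity of $V$. For $y>y_c$, we have $\chi(y_j)=1$ eventually, and the claim follows from Fatou's lemma and the lower semicontinuity of $\bar V$.

The lower semicontinuous function $H_\kappa$ is bounded away from $\Lambda$ on the compact set $\{y\in J:\operatorname{dist}(y,Y_\kappa)\ge\eta_0\}$. Both assertions now follow by compactness. $\square$

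*Proof (Theorem 2.2).* The upper bounds follow from (4.2) and Markov's inequality. For the lower bounds, the remark after (4.1) and the strong Markov property allow us to start in $\mathcal C$.

Fix a small $\theta$, take $\delta$ as in Lemma 4.4, and put $n_1=\lceil e^{(\Lambda-\theta-5\delta)/\sigma^2}\rceil$. By (4.5) and (4.6),
$$
\mathbb P(\nu<n_1)\le n_1\big(e^{-M/\sigma^2}+e^{-(\Lambda-\theta-4\delta)/\sigma^2}\big)\to0.
$$
Since $S_n\ge U_\delta$ in $\mathcal Z'$, Lemma 4.3 shows that the expected number of $Z$-steps among the first $n_1$ steps is $o(n_1)$. By Lemma 4.1(i), the same is true of irregular $L$-steps. Hence, with probability tending to one, at least $n_1/2$ regular steps are completed, and then $N\ge n_1/2$ and $\tau\ge n_1/2$.

Since $\theta$ and $\delta$ are arbitrarily small, the lower bounds hold in probability, and therefore also for the expectations. $\square$

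*Proof (Theorem 2.3).* We may again start in $\mathcal C$ and assume that $\eta_0$ is small. By (4.2), $\nu\le e^{(\Lambda+\delta)/\sigma^2}$ with probability tending to one. Sum (4.5) and (4.6) over these values of $\nu$ and apply Markov's inequality. With probability tending to one, $\mathcal B$ does not occur and
$$
H^\delta(y_{\tau'})+\Pi_\nu\le\Lambda+6\delta.
$$
Take $\delta$ as in Lemma 4.4, with $6\delta<b$. On this event, $y_{\tau'}$ is not an artificial end, and consequently
$$
\tau'=\tau,\qquad\operatorname{dist}(y_\tau,Y_\kappa)<\eta_0,\qquad\Pi_\nu\le\theta+6\delta. \tag{4.7}
$$
This proves the first assertion.

Now let $\kappa<\kappa_c$, and take $\eta_0<\frac12\operatorname{dist}(y_c,Y_\kappa)$. Then (4.7) gives $y_\tau>y_c+\eta_0$. The constants $\beta$ and $k_0$ do not depend on $\theta$ or $\delta$. We may therefore arrange that $4\eta<\eta_0/4$ and $\Pi_\nu<\min\{\beta,\eta_0/4\}$, and also that $\Pi_\nu<k_0\kappa\eta_0/4$ if $\kappa>0$.

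Let $s_1$ be the last time before $\tau$ at which $y=y_c+4\eta$. The penalty is not reset after $s_1$. By (4.4), every flight that meets $[s_1,\tau]$ begins above $y_c+3\eta$. Since $\Pi_\nu<\beta$, no capture is completed after $s_1$.

A subinterval of $[s_1,\tau]$ that contains no part of a ride consists of complete $L$-steps and at most two other pieces of flights. Over such a subinterval, the definition of the penalty and (4.4) give
$$
\Delta y\le\Pi_\nu+o(1),\qquad\text{and, if }\kappa>0,\quad|\Delta y|\le\frac{2\Pi_\nu}{k_0\hat\kappa}+o(1). \tag{4.8}
$$
As $y_\tau-y_{s_1}>3\eta_0/4$, some ride ends after $s_1$. Let $s_2\le\tau$ be the end of the last ride, whether complete or interrupted. The assertions about $[s_2,\tau]$ follow from (4.8).

Finally, suppose that $|x_t-\zeta(y_t)|\ge\eta_0$ for some $t\in[s_1,s_2]$. Then $t$ belongs to a flight. The flight that initiates the first ride after $t$ either contains $t$ or is an $L$-step. In both cases it is a capture, which is a contradiction. $\square$

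*Proof (Corollary 2.4).* Let $\tau_{y'}$ and $\Lambda_{y'}$ correspond to $y_+=y'<y_{bp}$, and let $\tau$ and $\Lambda$ correspond to $y_+=y_{bp}$. For $\kappa<\infty$,
$$
\Lambda-\kappa\big(K(y_{bp})-K(y')\big)\le\Lambda_{y'}\le\Lambda,
$$
and for $\kappa=\infty$ the two numbers coincide. Since $\tau_{y'}\le\tau$, the lower bounds follow from Theorem 2.2 by letting $y'\to y_{bp}$.

For the upper bounds, fix $\theta>0$. By the steering assumption, compactness, and the large deviation lower bound, there is $y''\in(y_c,y_{bp})$ with the following property. From every point of $\mathcal D$ with $y\ge y''$, the burst ends within time $C+T$ with probability at least $e^{-\theta/\sigma^2}$.

Fix $y'\in(y'',y_{bp})$. From any other point of $\mathcal D$, Lemma 4.2 gives $\tau_{y'}\le C/\epsilon$ with probability at least $e^{-(\Lambda+\theta)/\sigma^2}$. Within time $T$ after $\tau_{y'}$, either the burst has ended or the trajectory visits $\mathcal D$ above $y''$. Thus Lemma 4.2 holds for $y_+=y_{bp}$, with $2\theta$ in place of $\theta$. The bounds for $\mathbb E\tau$ and $\mathbb EN$ follow as in (4.2). $\square$

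## 5. An explicit example

We illustrate the results with a model driven by a single additive Wiener process. Let
$$
\mathcal E(x)=\tfrac12x_2^2-\tfrac12x_1^2+\tfrac14x_1^4,
$$
and, for $-\frac14<y<0$ and $0<\alpha<1$, consider
$$
\begin{aligned}
dx_1&=x_2\,dt,\\
dx_2&=\Big[x_1-x_1^3-\Big(\mathcal E(x)-y+b_0\big(x_1/\sqrt{|y|}\big)\Big)x_2\Big]dt+\sigma\,dw,\\
dy&=\epsilon(x_1-\alpha)\,dt.
\end{aligned}
$$
Here $b_0\ge0$ is smooth, vanishes on $[0,\infty)$, and equals one on $(-\infty,-1]$. This term makes the damping positive for $x_1\le0$. Fix $I\subset(-\frac14,0)$. We cut off the coefficients for large $|x|$ and outside a neighborhood of $I$, which does not affect the calculations below.

The set $\{\mathcal E<0\}$ consists of two lobes that meet at a saddle at the origin. The left lobe is attracted to $\psi=(-1,0)$. In the right lobe, the frozen system satisfies $\dot{\mathcal E}=-(\mathcal E-y)x_2^2$. Hence the exponentially stable cycle $L(y)=\{\mathcal E=y,\ x_1>0\}$ attracts this lobe, except for the focus $\zeta=(1,0)$. At the focus,
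$$
\lambda(y)=y+\tfrac14,\qquad\gamma=1-\alpha>0.
$$
As $y\to y_{bp}=0$, the cycles approach a loop through the saddle. Condition (ND) holds, and the same rank condition holds at the saddle.

On the cycle, substitute $x_1^2=1+\sqrt{1+4y}\,\cos s$. Then $x_1\,dt=ds/\sqrt2$, so
$$
G(y)=\frac{\sqrt2\,\pi}{\mathcal T(y)}-\alpha,\qquad\mathcal T(y)=\frac1{\sqrt2}\int_0^{2\pi}\big(1+\sqrt{1+4y}\,\cos s\big)^{-1/2}ds.
$$
The period is a power series in $1+4y$ with positive coefficients, and it increases from $\sqrt2\,\pi$ to infinity. Thus (SS) holds, and any $y_c\in(-\frac14,0)$ can be obtained by a choice of $\alpha$.

Along a path in the right lobe,
$$
\frac d{dt}(\mathcal E-y)^2=\tfrac12u^2-\tfrac12\big(u-2(\mathcal E-y)x_2\big)^2.
$$
A path from $L(y)$ with action at most $v<y^2$ therefore stays in the compact subset $\{(\mathcal E-y)^2\le v\}$ of the lobe. The action equals the increase of $(\mathcal E-y)^2$ along the time reversals $(x_1(-t),-x_2(-t))$ of frozen orbits. Reverse an orbit running from $\zeta$ to $L(y)$, and also the right branch of the unstable manifold of the saddle. Using local controllability at their ends, we obtain (BA) and
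$$
U(y)=\big(y+\tfrac14\big)^2,\qquad V(y)=y^2.
$$

Take $y_c=-5/24$, and put $k=\kappa/(2-2\alpha)$. Then $V(y_c)=25/576$, and for $y_c<y<y_+$,
$$
H_\kappa(y)=\frac{1-k}{576}+k\big(y+\tfrac14\big)^2+y^2.
$$
This quadratic is minimized at $y=-k/(4+4k)$. For each $k>0$, the end $y_+$ is not a minimizer of $H_\kappa$ if it is close enough to $0$. With such a choice of $y_+$, Theorems 2.2 and 2.3 give the following limits in probability.

| range of $k$ | type | limit of $576\,\sigma^2\ln N$ | limit of $y_\tau$ |
|---|---|---|---|
| $0<k<3$ | III | $1-k+\dfrac{36k}{1+k}$ | $-\dfrac{k}{4(1+k)}$ |
| $k>3$ | I | $25$ | $-\dfrac5{24}$ |

The critical ratio is $\kappa_c=6(1-\alpha)$. As $\kappa$ decreases through it, the level of escape jumps from $-5/24$ to $-3/16$. As $\kappa\to0$, the level of escape approaches $y_{bp}$, although the slow equation contains no noise. At the same time, the exponent falls to $1/576$, which is one twenty-fifth of the barrier of the frozen system.

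## Appendix

Here we prove Lemma 3.1. We begin with three observations.

**(A)** *Given $\delta>0$, the following holds for all small $r$, uniformly in $y\in I$. Every point within $r$ of $L(y)$ can be reached from $L(y)$, and every point within $r$ of $\zeta(y)$ can be steered to $\zeta(y)$, with action at most $\delta$.*

Consider the end point of the path from $\phi(s,y)$ with control $\xi u_0$, $\xi\in\mathbb R$. Here $u_0$ acts through one column of $p$, during a short time in which this column is transverse to the cycle. At $\xi=0$, the derivative of the end point in $s$ is tangent to the cycle, and its derivative in $\xi$ is transverse. The duration can be chosen so that the end point is any given point of the cycle. The inverse function theorem and compactness give the first claim. The second follows in the same way from the rank condition, applied to the time-reversed system.

**(B)** *Consider paths with convergent levels, convergent initial points, and bounded actions, extended to $[0,\infty)$ by zero control. A subsequence converges locally uniformly to a path whose action is at most the lower limit of the actions.*

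This follows from the weak compactness of the controls in $L^2$ and the Arzelà–Ascoli theorem.

**(C)** *A path of finite action cannot stay forever in a compact subset of $\Omega(y)\setminus(L(y)\cup\{\zeta(y)\})$.*

Otherwise, by (B) applied to its time shifts, this compact set would contain a forward orbit of the frozen system.

Part (a) of the lemma follows from (A). The functions $U$ and $V$ are upper semicontinuous, because a nearly optimal control at one level can be used at nearby levels. For $V$, the end point remains in the basin of $\psi$. For $U$, the end point is corrected by (A).

Let $y_n\to y$, and take nearly optimal paths for $U(y_n)$. Each contains a piece that crosses $D(y_n)$ from the $r$-neighborhood of the cycle to the $r$-neighborhood of the repeller, without entering either in between. By (B) and (C), the durations of these pieces are bounded. By (B) and part (a), $\liminf U(y_n)\ge U(y)-2\delta$. Thus $U$ is continuous.

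Next, consider paths at levels $y_n\to y$ that start at distance $r$ from $D(y_n)$ and stay at distance at least $r$ for times tending to infinity. We claim that
$$
\liminf(\text{action})\ge V(y)-\delta. \tag{A.1}
$$
Otherwise, the limit path from (B), preceded by a piece from (A), would have action less than $V(y)$. By (BA), it would stay in a compact subset of $\Omega(y)$, contrary to (C).

Take nearly optimal paths for $V(y_n)$, continue them by zero control, and keep the parts after the last time at distance $r$ from $D(y_n)$. Applied to these parts, (A.1) shows that $V$ is lower semicontinuous, and hence continuous. If $V(y)$ were zero, the same construction would produce a frozen orbit in $\Omega(y)$ that stays at distance at least $r$ from $D(y)$. Hence $V>0$. If part (b) failed for every $t_1$, we would obtain a sequence of paths contradicting (A.1) and the continuity of $V$.

Finally, there are positive definite quadratic forms $Q_y(x-\zeta(y))$, continuous in $y$, such that $\dot Q\ge cQ$ along frozen orbits near $\zeta(y)$. Along a path in this neighborhood,
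$$
\dot Q\ge cQ-C\sqrt Q\,|u|\ge-C'|u|^2.
$$
Passing from distance $\eta_0$ to distance $r$ therefore takes an action of at least $c\eta_0^2-Cr^2$. This proves part (c) and the positivity of $U$. $\square$
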